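\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Basin of Attraction of Alternating Minimization\\ for Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mixed linear regression, each measurement is taken of one of $K$ unknown vectors in $\R^k$, and the labels are hidden. Alternating minimization, or hard EM, is known to converge when started within distance of order $p\Delta$ of the truth. Here $\Delta$ is the separation of the vectors and $p$ is the smallest mixing proportion.

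We determine the correct dependence on $p$ for noiseless Gaussian measurements. For two components the radius of convergence is of order $\Delta$, however unbalanced the mixture. For each fixed $K\ge3$ the worst-case radius is of order $p^{1/3}\Delta$: we prove convergence at this radius and construct matching counterexamples. The guarantees need no resampling, hold for all starting points at once, and give exact recovery from $O(k/p)$ samples, which is optimal for fixed $K$. For two components, a simple spectral initialization reaches the basin using the same samples.
\end{abstract}

\section{Introduction}

We study the recovery of distinct vectors $\beta_1^*,\dots,\beta_K^*\in\R^k$ from samples $(y_i,x_i)$ with
\[
y_i=x_i^\top\beta^*_{z_i},\qquad i=1,\dots,N,
\]
where the labels $z_i\in\{1,\dots,K\}$ are not observed. The $x_i$ are independent $\mathcal N(0,I)$ vectors. The labels are fixed; random labels independent of the $x_i$ are covered by conditioning. Let $p_l$ be the fraction of samples with label $l$, and set
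\[
p=\min_l p_l,\qquad \Delta=\min_{j\ne l}\|\beta_j^*-\beta_l^*\|.
\]
Even with known labels, recovery requires $N\ge k/p$.

The standard method alternates between assigning labels and solving least squares. Following Yi, Caramanis and Sanghavi \cite{YCS14}, we call it EM. Their main theorem concerns $K=2$. If both estimates are within $cp\Delta$ of the truth, then one iteration on $Ck/p$ fresh samples halves the error. The factor $p$ in the radius ensures that the mislabeled samples of the large class do not outnumber the small class. Beyond this radius, the small class can be a negligible part of its own cluster. We ask how much further convergence extends.

\medskip\noindent{\bf Contribution of this paper:} For $K=2$ we remove the factor $p$ from the radius. For general $K$ we obtain the radius $c\max\{p,\,p^{1/3}/K\}\Delta$, and we show that the exponent $1/3$ is optimal for every $K\ge3$. One set of samples serves all iterations. For $K=2$ its size is $Ck/p$, the amount used by a single iteration in \cite{YCS14}. Together with our initialization, EM therefore recovers any two distinct vectors from $O(k/p)$ samples, with no dependence on their norms or separation. We treat only the noiseless case, and we do not claim that the dependence on $K$ is optimal.

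\subsection{Related Work}

The closest results are the local guarantees that followed \cite{YCS14}. For $K$ components, \cite[Theorem 2]{YCS16} gives the radius $c\min\{p,K^{-2}\}\Delta$, with at least $CKk/p$ fresh samples per iteration. Kwon and Caramanis \cite{KC20} analyze soft EM with noise and resampling. Their radius is $cp\Delta/(K\log K\cdot\max_lp_l)$, which is again $O(p\Delta)$. Ghosh and Ramchandran \cite{GR20} study superlinear rates for $K=2$ with resampling, and their quadratic rate assumes the radius $cp\Delta$. Their first theorem has a radius inversely proportional to $\log N$ and displays no $p$. However, it asserts a contraction in one step, and Section \ref{sec:example} shows why this cannot hold uniformly in $p$.

More is known for the symmetric model $\beta_2^*=-\beta_1^*$, including convergence from random starts \cite{KQCCD19,CPT21,LH24}. There a single vector is fitted to all the data, so no small cluster arises. Zilber and Nadler \cite{ZN23} draw attention to the difficulty of unbalanced mixtures. They propose a different algorithm, with an infinite-sample guarantee for two components. Other methods include a lifted convex program for $K=2$, whose sample complexity is linear in $k$ \cite{CYC14}, and moment-based algorithms for general $K$ \cite{LL18}. These results do not concern the basin of EM.

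We borrow several ideas. The wedge geometry of mislabeled samples, the one-step bound (\ref{eq:step}) and the final exact recovery step come from \cite{YCS14}. Uniform estimates have been used to avoid resampling in phase retrieval \cite{W18} and in max-affine regression \cite{GPGR19}. Our initialization adapts the use of small measurements in phase retrieval \cite{WGE18}. The second of our counterexamples is analogous to the bad local optima of Gaussian mixtures in \cite{JZBWJ16}, though its construction is different.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_G^2=v^\top Gv$, and $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors. {\em Class} $l$ is the set $J_l^*=\{i:z_i=l\}$. Its size is $n_l=p_lN$, and $n=pN$. The error of $\beta=(\beta_1,\dots,\beta_K)$ is $\err=\max_j\|\beta_j-\beta_j^*\|$. A superscript $(t)$ refers to iteration $t$, and a superscript $+$ to the next iterate. The letters $c,C$ denote positive absolute constants that may change from line to line.

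\section{Algorithms}

Algorithm \ref{alg:em} is the usual EM iteration. Ties, in either step, may be broken arbitrarily.

\begin{algorithm}[h]
\caption{EM}\label{alg:em}
\begin{algorithmic}[1]
\REQUIRE Starting point $\beta^{(0)}$ and samples $(y_i,x_i)$, $i\le N$
\FOR{$t=0,1,2,\dots$}
\STATE Put each $i$ in a {\em cluster} $J_j$ for which $|y_i-x_i^\top\beta_j^{(t)}|$ is smallest
\STATE $\beta_j^{(t+1)}\leftarrow\arg\min_b\sum_{i\in J_j}(y_i-x_i^\top b)^2$ for each $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

No iteration increases the loss
\[
\loss(\beta)=\sum_{i=1}^N\min_j\,(y_i-x_i^\top\beta_j)^2 .
\]

When $K=2$, the clusters depend only on the midpoint $\bar\beta=(\beta_1+\beta_2)/2$ and on the direction of $d=\beta_2-\beta_1$. Define
\[
\alpha_1=\angle(d,\ \bar\beta-\beta_1^*),\qquad \alpha_2=\angle(d,\ \beta_2^*-\bar\beta).
\]
Apart from ties, a sample of class $l$ is mislabeled exactly when its inner products with the two vectors defining $\alpha_l$ have opposite signs. For a fresh sample this has probability $\alpha_l/\pi$. Each of $d$, $2(\bar\beta-\beta_1^*)$ and $2(\beta_2^*-\bar\beta)$ is within $2\,\err$ of $\beta_2^*-\beta_1^*$. Hence
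\begin{equation}\label{eq:ball}
\max\{\alpha_1,\alpha_2\}\le 2\pi\,\err/\Delta\qquad\text{if }\err<\Delta/2 .
\end{equation}

\subsection{Initialization}

Let $K=2$. It will be enough to make the two angles small.

\medskip\noindent{\bf Idea:} Least squares on all the data gives approximately $p_1\beta_1^*+p_2\beta_2^*$, which serves as the midpoint. In both classes, a small residual indicates that $x_i$ is nearly orthogonal to $\beta_2^*-\beta_1^*$. The samples with small residuals therefore reveal this direction.

\begin{algorithm}[h]
\caption{Initialization for two components}\label{alg:init}
\begin{algorithmic}[1]
\STATE $\beta_{\rm LS}\leftarrow\arg\min_b\sum_i(y_i-x_i^\top b)^2$
\STATE $r_i\leftarrow|y_i-x_i^\top\beta_{\rm LS}|$ and $\bar r\leftarrow\frac1N\sum_ir_i$
\STATE $M\leftarrow\frac1N\sum_ix_ix_i^\top\one\{r_i\le\bar r\}$
\STATE $v\leftarrow$ a unit eigenvector for the smallest eigenvalue of $M$
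\ENSURE The pair $(\beta_{\rm LS}-v,\ \beta_{\rm LS}+v)$
\end{algorithmic}
\end{algorithm}

\section{An Example}\label{sec:example}

One computation explains both the exponent $1/3$ and the need to follow several iterations. Let $v,f$ be orthonormal and let $D=\{x:|x^\top v|<\tan(\alpha/2)|x^\top f|\}$. As in \cite[Lemma 1]{YCS14}, polar coordinates show that $\E[xx^\top\one_D]$ has eigenvalues
\begin{equation}\label{eq:wedge}
\frac{\alpha-\sin\alpha}{\pi}\ \text{ on }v,\qquad
\frac{\alpha+\sin\alpha}{\pi}\ \text{ on }f,\qquad
\frac\alpha\pi\ \text{ on }\{v,f\}^\perp .
\end{equation}
Denote the first of these by $\omega(\eps)$ when $\tan(\alpha/2)=\eps$. Then $\omega(\eps)\sim4\eps^3/(3\pi)$ as $\eps\to0$.

Take $\beta_1^*=0$ and $\beta_2^*=v$, and start from $\beta_1=\eps f$ and $\beta_2=v$. Cluster 2 contains all of class 2 and the part of class 1 that lies in $D$. With infinitely many samples,
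\[
\beta_2^+=\frac{p_2}{p_2+p_1\omega(\eps)}\,v .
\]
If $\eps^3\gg p_2$, the second estimate collapses toward $\beta_1^*$, and the error jumps from $\eps$ to nearly $\Delta$. We will see that EM recovers from such a collapse when $K=2$, because the direction of $\beta_2-\beta_1$ survives. When $K\ge3$ it need not recover.

\section{Main Results}

We begin with the obstruction for three or more components.

\begin{proposition}\label{prop:lower}
Fix $k\ge2$ and $K\ge3$, and let $p$ be sufficiently small. In each case below there are true vectors, limiting proportions with minimum $p$, and a deterministic start for which the conclusion holds with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(a)] The start has $\err^{(0)}\le6p^{1/3}\Delta$, and EM converges to the true vectors with two of them exchanged. In particular $\err^{(t)}\to\Delta$.
\item[(b)] For $K\ge15$, the start has $\err^{(0)}\le C_Kp^{1/3}\Delta$, where $C_K$ depends only on $K$. For all $t\ge1$, three of the estimates are at distance more than $\Delta$ from every true vector.
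\end{enumerate}
\end{proposition}

Part (a) bounds the basin of $(\beta_1^*,\dots,\beta_K^*)$ for every $K\ge3$. Part (b) shows that, for $K\ge15$, recovery up to permutation has the same threshold. We do not know whether that holds for $3\le K\le14$.

Next we state the guarantee for the initialization.

\begin{proposition}\label{prop:init}
Let $K=2$. For every $\hat c>0$ there is $\hat C$, depending only on $\hat c$, with the following property. If $N\ge\hat Ck/p$, then with probability at least $1-Ce^{-pN/\hat C}$ the output of Algorithm \ref{alg:init}, in one of its two orders, satisfies $\max\{\alpha_1,\alpha_2\}\le\hat c$.
\end{proposition}

Our main theorem gives a basin that does not depend on the proportions.

\begin{theorem}\label{thm:two}
There are absolute constants $c,C$ such that the following holds for $K=2$ and $N\ge Ck/p$, with probability at least $1-Ce^{-cpN}$. For every start with
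\[
\err^{(0)}\le c\,\Delta\qquad\text{or}\qquad\max\{\alpha_1^{(0)},\alpha_2^{(0)}\}\le c,
\]
the iterates of Algorithm \ref{alg:em} satisfy
\begin{equation}\label{eq:conv}
\err^{(T)}\le p\Delta,\qquad \err^{(t+1)}\le\tfrac12\,\err^{(t)}\quad\text{for all }t\ge T,
\end{equation}
where $T=\lceil C\log^2(2/p)\rceil$.
\end{theorem}

The radius is optimal up to a constant. Indeed, two estimates placed on the segment between the true vectors, each just past the midpoint, exchange the labels. For more components we match Proposition \ref{prop:lower}.

\begin{theorem}\label{thm:many}
There are absolute constants $c,C$ such that the following holds for $K\ge2$ and $N\ge C(K\log K)\,k/p$, with probability at least $1-4K^2e^{-cpN/(K\log K)}$. Conclusion (\ref{eq:conv}) is valid for every start with
\[
\err^{(0)}\le c\,\max\Big\{p,\ \frac{p^{1/3}}K\Big\}\,\Delta .
\]
\end{theorem}

The convergence ends after finitely many steps.

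\begin{proposition}[Exact recovery]\label{prop:exact}
Let $\delta\in(0,1)$. In either theorem, outside a further event of probability at most $\delta$, every admissible start gives $\err^{(t)}=0$ for all $t\ge T+\log_2(N^2/\delta)+2$.
\end{proposition}

The start may depend on the data. Thus Algorithms \ref{alg:init} and \ref{alg:em}, run on the same $O(k/p)$ samples, recover two vectors exactly.

\section{Proofs}

This section proves Proposition \ref{prop:init} and the two theorems. The remaining proofs are in the appendix, including those of the next two lemmas. In both lemmas, $x_1,\dots,x_m$ are independent $\mathcal N(0,I_k)$ vectors and $k\le s\le m$.

\begin{lemma}\label{lem:wedge}
Let $W(u,e)=\sum_ix_ix_i^\top\one\{|x_i^\top u|\le|x_i^\top e|\}$. Each of the following has probability at least $1-2e^{-s}$.
\begin{enumerate}
\item[(a)] For a given $u\ne0$ and all $e$, $\ \|W(u,e)\|\le C(m\|e\|/\|u\|+s)$.
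\item[(b)] For all $u\ne0$ and all $e$, $\ \|W(u,e)\|\le C(m\|e\|/\|u\|+s\log(3m/s))$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:vc}
With probability at least $1-3e^{-s}$, every set $D$ of the form $\R^k$, $\{|x^\top u|<|x^\top e|\}$ or $\{|x^\top u|\le a\}$ satisfies
\[
\Big\|\frac1m\sum_ix_ix_i^\top\one_D(x_i)-\E[xx^\top\one_D]\Big\|+\Big|\frac1m\sum_i\one_D(x_i)-\P(D)\Big|\le C\Big(\frac sm\Big)^{1/3}.
\]
\end{lemma}

By scaling, take $\Delta=1$. Let $A$ be a large constant, chosen after all the others, and put
\[
s=\frac n{AK\log K},\qquad s_l=s\log\frac{3n_l}s,\qquad \nu=\Big(\frac sn\Big)^{1/3},\qquad \mu=\frac{Ks}n\log\frac{3n}s .
\]
The assumptions on $N$ give $s\ge k$. Both $\nu$ and $\mu$ tend to zero as $A\to\infty$, uniformly in $K$. Apply Lemmas \ref{lem:wedge}(b) and \ref{lem:vc} to each class. Apply Lemma \ref{lem:wedge}(a) to each class $l$ and each $u=\beta_j^*-\beta_l^*$, $j\ne l$. All these bounds hold together with probability at least $1-4K^2e^{-s}$, and the rest of this section is deterministic on that event. In particular,
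\begin{equation}\label{eq:cov}
\Gamma_l:=\sum_{i\in J_l^*}x_ix_i^\top\quad\text{satisfies}\quad\|\Gamma_l-n_lI\|\le C\nu n_l\le n_l/4 .
\end{equation}
When $K=2$ we number the classes so that $n_1\ge n_2=n$. We also subtract $x_i^\top\beta_1^*$ from each $y_i$, which translates all iterates. Then $\beta_1^*=0$, and $\theta:=\beta_2^*$ is a unit vector.

\subsection{Proof of Proposition \ref{prop:init}}

Let $u_1=\beta_{\rm LS}$ and $u_2=\theta-\beta_{\rm LS}$. By (\ref{eq:cov}),
\begin{equation}\label{eq:ols}
\begin{aligned}
u_1&=(\Gamma_1+\Gamma_2)^{-1}\Gamma_2\theta=p_2(\theta+O(\nu)),\\
u_2&=(\Gamma_1+\Gamma_2)^{-1}\Gamma_1\theta=p_1(\theta+O(\nu)).
\end{aligned}
\end{equation}
On class $l$ we have $r_i=|x_i^\top u_l|$. The class average of $r_i$ is at most $2\|u_l\|$ by (\ref{eq:cov}). It is at least $\|u_l\|/4$, because by Lemma \ref{lem:vc} at least half of the class has $r_i>\|u_l\|/2$. Set $a_l=\bar r/\|u_l\|$. Since $p_1\ge1/2$, (\ref{eq:ols}) gives $a_1\in[1/5,5]$.

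Let $g$ be standard normal, with density $\varphi$. For a unit vector $u$,
\[
\E[xx^\top\one\{|x^\top u|\le a\}]=\P(|g|\le a)\,I-2a\varphi(a)\,uu^\top .
\]
Lemma \ref{lem:vc} and (\ref{eq:ols}) therefore give $\|M-(b_0I-b\,\theta\theta^\top)\|\le C\nu$ for a scalar $b_0$, where $b=2\sum_lp_la_l\varphi(a_l)\ge c$. From $v^\top Mv\le\theta^\top M\theta$ we get $1-(v^\top\theta)^2\le C\nu$. The output has midpoint $\beta_{\rm LS}$ and direction $\pm v$. With the appropriate sign, (\ref{eq:ols}) yields $\alpha_1,\alpha_2\le C\sqrt\nu$. Now choose $A$ large in terms of $\hat c$. \qed

\subsection{Proof of Theorem \ref{thm:two}}

We first show, for any $K$, that a small {\em weighted} error implies convergence. We then show that small angles lead to a small weighted error when $K=2$.

\medskip\noindent{\bf Bounds for one iteration.} For an iterate $\beta$ with clusters $J_j$, define
\[
e_j=\beta_j-\beta_j^*,\qquad \eps_j=\|e_j\|,\qquad V=\sum_jn_j\eps_j^2,\qquad G_{jl}=\sum_{i\in J_j\cap J_l^*}x_ix_i^\top .
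\]
The next iterate minimizes the convex quadratic
\[
Q(b)=\sum_{j,l}\|b_j-\beta_l^*\|_{G_{jl}}^2,
\]
which satisfies $Q\ge\loss$ and $Q(\beta)=\loss(\beta)$. For $i\in J_j\cap J_l^*$ the labeling rule gives
\[
|x_i^\top(\beta_j-\beta_l^*)|\le|x_i^\top e_l|,\qquad\text{and so}\qquad|x_i^\top(\beta_j^*-\beta_l^*)|\le\max_\pm|x_i^\top(e_l\pm e_j)| .
\]
The first inequality and the triangle inequality imply
\begin{equation}\label{eq:rule}
\|\beta_j-\beta_l^*\|_{G_{jl}}\le\|G_{jl}\|^{1/2}\eps_l,\qquad
\|\beta_j^*-\beta_l^*\|_{G_{jl}}\le2\|G_{jl}\|^{1/2}\err .
\end{equation}

Suppose that $\err\le c_1/K$ for a small constant $c_1$. For $j\ne l$ we have $\|\beta_j-\beta_l^*\|\ge1/2$. Parts (b) and (a) of Lemma \ref{lem:wedge} then give, respectively,
\begin{align}
\|G_{jl}\|&\le C(n_l\eps_l+s_l),\label{eq:moving}\\
\|G_{jl}\|&\le C(n_l\,\err+s).\label{eq:fixed}
\end{align}
By (\ref{eq:cov}) and (\ref{eq:fixed}), $G_{ll}=\Gamma_l-\sum_{j\ne l}G_{jl}\succeq(n_l/2)I$. Also $\loss(\beta)\le\sum_l\|e_l\|_{\Gamma_l}^2$. Hence
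\begin{equation}\label{eq:sandwich}
V/2\le\loss(\beta)\le2V,\qquad V^+\le2Q(\beta^+)\le2\loss(\beta).
\end{equation}
The normal equations are $(\sum_lG_{jl})e_j^+=\sum_{l\ne j}G_{jl}(\beta_l^*-\beta_j^*)$. Using $\|Gv\|\le\|G\|^{1/2}\|v\|_G$ and (\ref{eq:rule}), we obtain
\begin{equation}\label{eq:step}
n_j\eps_j^+\le4\,\err\sum_{l\ne j}\|G_{jl}\| .
\end{equation}
With (\ref{eq:fixed}) this gives $\err^+\le C(\err/p+Ks/n)\,\err$. So there is a constant $c_2\le c_1$ such that
\begin{equation}\label{eq:half}
\err\le c_2p\quad\Longrightarrow\quad\err^+\le\err/2 .
\end{equation}

The next lemma reaches beyond (\ref{eq:half}): it allows the rarest component an error of order $1/K$.

\begin{lemma}\label{lem:trap}
There is an absolute constant $c_3>0$ such that (\ref{eq:conv}) holds for every start with $V^{(0)}\le c_3n/K^2$.
\end{lemma}

\begin{proof}
{\bf Bounding the error.} We claim that $\err^{(t)}\le2\sqrt{c_3}/K\le c_1/K$ for all $t$. Since $n\,\err^2\le V$, this holds at $t=0$. If it holds at time $t$, then (\ref{eq:sandwich}) and the monotonicity of the loss give $V^{(t+1)}\le2\loss(\beta^{(0)})\le4V^{(0)}$. The claim follows, so (\ref{eq:moving})--(\ref{eq:step}) apply at every iteration.

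{\bf Bounding the contamination.} Let $H=\sum_jn_j\eps_j$ and $S=\sum_ls_l$. By (\ref{eq:moving}) and (\ref{eq:step}), for small $c_3$,
\[
H^+\le CK\,\err\,(H+S)\le(H+S)/2 .
\]
Thus $H^{(t)}\le2^{-t}N+S$. Moreover $S\le Ks\log(3N/s)\le n+n\log(1/p)$. For $t\ge\log_2(1/p)$ and every $j$, it follows that
\begin{equation}\label{eq:contam}
\sum_{l\ne j}\|G_{jl}\|\le C(H+S)\le Cn\log(2/p).
\end{equation}

{\bf Decreasing the loss.} At such a time, compare $\beta^+$ with a partial step toward the truth. For $\tau>0$ and $e=(e_1,\dots,e_K)$,
\[
\loss(\beta^+)\le Q(\beta-\tau e)=\loss(\beta)-2\tau\sum_{j,l}e_j^\top G_{jl}(\beta_j-\beta_l^*)+\tau^2\sum_{j,l}\|e_j\|_{G_{jl}}^2 .
\]
The last sum is at most $CV\log(2/p)$ by (\ref{eq:cov}) and (\ref{eq:contam}). In the first sum, the terms with $j=l$ total at least $V/2$. By (\ref{eq:rule}) and (\ref{eq:moving}), the other terms have total absolute value at most
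\[
\sum_{j\ne l}\|G_{jl}\|\eps_j\eps_l\le C\Big(\sum_j\eps_j\Big)\Big(V+\sum_ls_l\eps_l\Big).
\]
We have $\sum_j\eps_j\le\min\{K\,\err,\sqrt{KV/n}\}$. The function $\log(3a)/\sqrt a$ decreases for $a\ge3$, so Cauchy--Schwarz gives $\sum_ls_l\eps_l\le s\log(3n/s)\sqrt{KV/n}$. The last display is therefore at most $C(K\,\err+\mu)V\le V/4$. Taking $\tau=c/\log(2/p)$ and using (\ref{eq:sandwich}), we get
\[
\loss(\beta^+)\le\loss(\beta)-\frac{\tau V}2+C\tau^2V\log\frac2p\le\Big(1-\frac c{\log(2/p)}\Big)\loss(\beta).
\]
Finally, $n\,\err^2\le2\loss(\beta)$ and $\loss(\beta^{(0)})\le n$. So $\err\le c_2p$ after at most $C\log^2(2/p)$ iterations, and (\ref{eq:half}) applies from then on.
\end{proof}

\noindent{\bf Two components.} Let $K=2$. We choose small constants in the order $\eta$, $\delta$, and then take $A$ so large that $\nu\le\delta$. Consider any pair with $\alpha_1,\alpha_2\le\delta$, and write
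\[
\alpha=\alpha_1,\quad \psi=\angle(d,\theta),\quad q=n/n_1,\quad E=G_{21},\quad F=G_{12},\quad B=G_{22},\quad w=\beta_2^+ .
\]
Since $\theta=\bar\beta+(\theta-\bar\beta)$, convexity of a cone around $d$ gives $\psi\le\max\{\alpha_1,\alpha_2\}$.

Let $v$ be the unit vector that bisects the angle between $d$ and $\bar\beta$. Then $\|v-\theta\|\le2\delta$. There is $v'\perp v$, with $\|v'\|=\tan(\alpha/2)\le\alpha$, such that a sample of class 1 is mislabeled if $|x^\top v|<|x^\top v'|$, and only if $|x^\top v|\le|x^\top v'|$. In particular $\|v\|_E\le\|v'\|_E$. Class 2 has a similar wedge, of angle $\alpha_2$. Apply Lemma \ref{lem:wedge}(b), using $(s/n_1)^{1/3}=\nu q^{1/3}$ and $a\log(3/a)\le Ca^{1/3}$ for $a\le1$. This gives
\begin{equation}\label{eq:E}
\|E\|\le Cn_1(\alpha+\nu q^{1/3}),\qquad \|v\|_E^2\le\alpha^2\|E\|,\qquad \|F\|\le C\delta n .
\end{equation}
Consequently $G_{11}\succeq(n_1/2)I$, and
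\begin{equation}\label{eq:B}
\|B-nI\|\le C\delta n,\qquad \|\beta_1^+\|=\|(G_{11}+F)^{-1}F\theta\|\le C\delta q .
\end{equation}
The vector $w$ minimizes $\|w\|_E^2+\|w-\theta\|_B^2$.

\medskip\noindent{\bf Case 1: $\alpha^3\le\eta q$.} Comparing $w$ with $v$ gives
\[
\frac n2\|w-\theta\|^2\le\|v\|_E^2+\|v-\theta\|_B^2\le C(\eta^{2/3}+\delta^2)n .
\]
With (\ref{eq:B}), this shows $V^+\le C(\eta^{2/3}+\delta^2)n$. Fix $\eta$ so that this is at most $c_3n/4$ whenever $\delta\le\eta$. Then Lemma \ref{lem:trap} applies to $\beta^+$. From here on, constants may depend on $\eta$.

\medskip\noindent{\bf Case 2: $\alpha^3>\eta q$.} Now $n\le Cn_1\alpha^3$ and $\|E\|\le Cn_1\alpha$. By (\ref{eq:E}) and (\ref{eq:B}),
\[
\|Ev\|+\|Bv\|\le Cn_1\alpha^2,\qquad v^\top(E+B)v\le Cn_1\alpha^3 .
\]
By Lemma \ref{lem:vc} and (\ref{eq:wedge}), for small $\delta$ and all $z\perp v$,
\[
z^\top Ez\ge n_1\big(\alpha/\pi-C\nu q^{1/3}\big)\|z\|^2\ge n_1\alpha\|z\|^2/4 .
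\]
Write $w=\lambda v+z$ with $z\perp v$. We multiply the normal equation $(E+B)w=B\theta$ by $w$, $z$ and $v$ in turn.

Multiplying by $w$ gives $w^\top B\theta\ge\|w\|_B^2>0$. Hence $\|w\|_B\le\|\theta\|_B$, and $\|w\|\le1+C\delta$.

Multiplying by $z$ gives $z^\top Ez=z^\top B(\theta-w)-\lambda z^\top Ev$. Hence
\[
\|z\|\le C(q/\alpha+|\lambda|\alpha).
\]

Multiplying by $v$ gives
\[
n/2\le v^\top B\theta\le C|\lambda|n_1\alpha^3+Cn_1\alpha^2\|z\|\le C|\lambda|n_1\alpha^3+Cn\alpha .
\]
Thus $|\lambda|\ge cq/\alpha^3$, and so $\|z\|\le C\alpha|\lambda|$. If $\lambda$ were negative, $w/\|w\|$ would be within $C\delta$ of $-\theta$, which contradicts $w^\top B\theta>0$. Using (\ref{eq:B}), we conclude that
\[
\angle(w,v)\le C\alpha,\qquad \|\beta_1^+\|\le C\alpha^3\|w\| .
\]
Both $d^+=w-\beta_1^+$ and $\bar\beta^+=(w+\beta_1^+)/2$ are therefore within angle $C\alpha^3$ of $w$, and within angle $\psi+C\alpha$ of $\theta$. Since $\|\bar\beta^+\|\le2/3$, we also have $\angle(\theta-\bar\beta^+,\theta)\le C(\psi+\alpha)$. Thus, for a constant $C_0\ge1$,
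\begin{equation}\label{eq:angles}
\alpha_1^+\le C_0\alpha_1^3,\qquad \psi^+\le\psi+C_0\alpha_1,\qquad \alpha_2^+\le C_0(\psi+\alpha_1).
\end{equation}

\noindent{\bf Conclusion.} Take $\delta$ with $C_0\delta^2\le1/2$, and let $c_0=\delta/(2C_0+2C_0^2)$. By (\ref{eq:ball}), we may assume that both initial angles are at most $c_0$. As long as Case 2 persists, induction with (\ref{eq:angles}) gives
\[
\alpha_1^{(t)}\le2^{-t}c_0,\qquad \psi^{(t)}\le(1+2C_0)c_0,\qquad \alpha_2^{(t)}\le\delta .
\]
So the analysis above remains applicable. Since $q\ge p$, Case 1 occurs within $C\log(2/p)$ iterations. Lemma \ref{lem:trap} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:many}}

Let $\eps=\err^{(0)}$. If $\eps\le c_2p$, then (\ref{eq:half}) proves the result. Otherwise, taking $c\le c_2$, we have $\eps\le cp^{1/3}/K\le c_1/K$, and $Ks\le c_2n\le N\eps$ for large $A$. Compare the first iterate with the truth. By (\ref{eq:sandwich}), (\ref{eq:rule}) and (\ref{eq:fixed}),
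\[
V^{(1)}\le2Q(\beta^*)\le8\eps^2\sum_{j\ne l}\|G_{jl}\|\le CK\eps^2(N\eps+Ks)\le CKN\eps^3\le\frac{Cc^3n}{K^2}.
\]
For small $c$, Lemma \ref{lem:trap} applies to $\beta^{(1)}$. \qed

\begin{thebibliography}{99}\small
\bibitem{CPT21} K. A. Chandrasekher, A. Pananjady and C. Thrampoulidis. Sharp global convergence guarantees for iterative nonconvex optimization: a Gaussian process perspective. arXiv:2109.09859.
\bibitem{CYC14} Y. Chen, X. Yi and C. Caramanis. A convex formulation for mixed regression with two components: minimax optimal rates. COLT, 2014.
\bibitem{GPGR19} A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran. Max-affine regression: provable, tractable, and near-optimal statistical estimation. arXiv preprint, 2019.
\bibitem{GR20} A. Ghosh and K. Ramchandran. Alternating minimization converges super-linearly for mixed linear regression. AISTATS, 2020.
\bibitem{JZBWJ16} C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. NeurIPS, 2016.
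\bibitem{KC20} J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. AISTATS, 2020.
\bibitem{KQCCD19} J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. COLT, 2019.
\bibitem{LL18} Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT, 2018.
\bibitem{LH24} Z. Luo and A. Hashemi. Unveiling the cycloid trajectory of EM iterations in mixed linear regression. arXiv:2405.18237.
\bibitem{V18} R. Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{W18} I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. {\em IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{WGE18} G. Wang, G. B. Giannakis and Y. C. Eldar. Solving systems of random quadratic equations via truncated amplitude flow. {\em IEEE Trans. Inform. Theory}, 64, 2018.
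\bibitem{YCS14} X. Yi, C. Caramanis and S. Sanghavi. Alternating minimization for mixed linear regression. ICML, 2014. arXiv:1310.3745.
\bibitem{YCS16} X. Yi, C. Caramanis and S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749.
\bibitem{ZN23} P. Zilber and B. Nadler. Imbalanced mixed linear regression. arXiv:2301.12559.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:lower}}

We compute the first iterations in the population, where sample averages are replaced by expectations. The transfer to finite samples is as follows. As $N\to\infty$, $\loss/N$ converges to the population loss, uniformly on compact sets. Suppose that, at $\beta$, ties for the smallest residual have probability zero and every cluster has positive probability. If $\beta_N\to\beta$ in probability, then the EM step from $\beta_N$ converges in probability to the population step from $\beta$. Indeed, a sample changes label only if its two smallest absolute residuals at $\beta$ differ by at most $2\|x\|\max_j\|\beta_{N,j}-\beta_j\|$. By the law of large numbers, such samples contribute $o(N)$ to each $G_{jl}$. The limiting normal equations are nonsingular, so their solutions converge.

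In both constructions, the true vectors and the start lie in the plane of the first two coordinates. The population iterates stay there, because the other coordinates of $x$ are independent of the assignments. Below, constants in $O(\cdot)$ may depend on $K$ and $k$.

\medskip\noindent{\bf Part (a).} Let $L=K^2/c_3$ and $\eps=(6\pi p)^{1/3}$. Limits are taken as $p\to0$. Write $[a,b]=(a,\eps b,0,\dots,0)$, and take
\[
\beta_1^*=[0,0],\quad\beta_2^*=[1,0],\quad\beta_3^*=[2,0],\quad\beta_j^*=[j+1,0]\ \ (j\ge4).
\]
Let $p_2=Lp$ and $p_j=p$ for $j\ge3$, so that $p_1\to1$. Start from $\beta_1=[0,1]$ and $\beta_2=[1,2]$, with all other estimates exact. Then $\Delta=1$ and $\err^{(0)}=2\eps\le6p^{1/3}$.

Let $\xi_1,\xi_2$ be the first two coordinates of $x$, and put $r=\xi_1/(\eps\xi_2)$. Then $x^\top[a,b]=\eps\xi_2(ar+b)$, so within a class the assignment depends only on $r$. For a bounded set $I\subset\R$ of length $|I|$, a change of variables gives
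\begin{equation}\label{eq:thin}
\E\big[(x^\top[a,b])^2\one\{r\in I\}\big]=12p\int_I\frac{(ar+b)^2\,dr}{(1+\eps^2r^2)^2},\qquad
\E\big[\|x\|^2\one\{r\in I\}\big]=O(\eps|I|).
\end{equation}

{\em First iteration.} For class 1, the absolute residuals are proportional to $1$, $|r+2|$, $2|r|$, and $(j+1)|r|$ for $j\ge4$. So this class goes to cluster 2 on $(-3,-1)$, to cluster 3 on $(-\frac12,\frac12)$, and to cluster 1 elsewhere. For class 2 they are proportional to $|r-1|$, $2$, $|r|$ and $j|r|$. So it goes to cluster 2, except on $(-2,3)$, where it goes to clusters 1 and 3. The other classes are labeled correctly.

By (\ref{eq:thin}), the objectives of clusters 2 and 3 at $[a,b]$, divided by $p$, converge coefficientwise to
\[
8a^2+24(b-2a)^2+L(a-1)^2\qquad\text{and}\qquad a^2+12b^2+(a-2)^2 .
\]
With $\sigma=L/(L+8)$, it follows that
\[
\beta_2^{(1)}=[\sigma+o(1),\,2\sigma+o(1)],\qquad \beta_3^{(1)}=[1+o(1),\,o(1)] .
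\]
The samples of class 2 in cluster 1 have $|\xi_1|\le3\eps\|x\|$. Hence $\|\beta_1^{(1)}\|=O(p\eps^2)$ by (\ref{eq:thin}), so $\beta_1^{(1)}=[o(p),o(p)]$. The estimates with $j\ge4$ remain exact.

{\em Second iteration.} Classes $j\ge4$ are again labeled correctly. For each class $l\le3$, the absolute slopes in $r$ of the $K$ residuals have distinct limits. So ties have probability zero. Outside a fixed bounded interval, class 1 goes to cluster 1, and classes 2 and 3 both go to cluster 3. Inside this interval:
\begin{itemize}
\item class 1 leaves cluster 1 on a set of length $o(p)$;
\item class 2 leaves cluster 3 on a set of length $o(1)$;
\item class 3 goes to cluster 2 on a set that differs by length $o(1)$ from the nonempty bounded interval $I=\{r:|(2-\sigma)r-2\sigma|<|r|\}$.
\end{itemize}
The objective of cluster 2, divided by $12p^2$, thus converges to $\int_I((a-2)r+b)^2dr$. Hence $\beta_2^{(2)}\to\beta_3^*$. The exceptional samples inside the interval have total weighted second moment $o(p)$, by (\ref{eq:thin}). Hence
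\[
\|\beta_1^{(2)}\|=o(p),\qquad \beta_3^{(2)}\to\frac{L\beta_2^*+\beta_3^*}{L+1},\qquad \beta_j^{(2)}\to\beta_j^*\ \ (j\ge4).
\]
After exchanging the names of estimates 2 and 3, we find $V^{(2)}/n\to L/(L+1)^2<c_3/K^2$. Fix a small $p$ and let $N\to\infty$. With probability tending to one, Lemma \ref{lem:trap} applies to the exchanged second iterate. This proves (a).

\medskip\noindent{\bf Part (b).} Let $a_1,a_2,a_3$ be unit vectors in the plane at mutual angles $2\pi/3$. Let $f_l$ be $a_l$ rotated by $\pi/2$. The $a_l$ are the {\em light} true vectors, each with proportion $p$. The other vectors are {\em heavy} and share the remaining proportion equally. They consist of three anchors, three sources and six shields, given respectively by
\[
a_l+hf_l,\qquad -Ra_l,\qquad (a_m-Ra_l)/2\quad(m\ne l).
\]
Any further vectors are placed generically in the plane, outside the disc of radius $R$. We will choose $R$ large and then $h$ small, depending only on $K$. Then $\Delta=h$.

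{\em A barrier for the loss.} Define
\[
\Lambda(\beta)=\sum_{l=1}^3\E\min_j\,(x^\top(\beta_j-a_l))^2 .
\]
The light classes contribute $p\Lambda$ to the population loss. Suppose that the heavy estimates are exact and that the light estimates $b_1,b_2,b_3\in\R^k$ have norm at most $1/4$. Comparing each light class with its anchor gives
\begin{equation}\label{eq:gain}
3h^2-\Lambda=\sum_l\E\max_u\big[(h\,x^\top f_l)^2-(x^\top u)^2\big]_+ ,
\end{equation}
where $u$ ranges over the differences $\beta_j-a_l$ for the estimates other than anchor $l$. All of these have $\|u\|\ge1/2$. As $h\to0$, uniformly in such $u$,
\begin{equation}\label{eq:single}
\E\big[(h\,x^\top f_l)^2-(x^\top u)^2\big]_+=\frac{8h^3}{3\pi}\Big(\frac{\sin^3\angle(u,f_l)}{\|u\|}+o(1)\Big).
\end{equation}
To see this, put $\chi=\angle(u,f_l)$ and substitute $x^\top u=h\|u\|\xi$. With $g$ standard normal, the left side becomes
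\[
h^3\int\E\big[(h\xi\cos\chi+g\sin\chi)^2-\|u\|^2\xi^2\big]_+\varphi(h\xi)\,d\xi .
\]
By dominated convergence, the integral tends uniformly to $\frac43\varphi(0)\,\E|g|^3\sin^3\!\chi/\|u\|$.

Let $\Phi(b)=\sum_l\sin^3\angle(b-a_l,f_l)/\|b-a_l\|$. Write $b=\xi a_l+\zeta f_l+b_\perp$, with $b_\perp$ orthogonal to the plane. The $l$-th term is
\[
\frac{((1-\xi)^2+\|b_\perp\|^2)^{3/2}}{((1-\xi)^2+\zeta^2+\|b_\perp\|^2)^2}=1+\xi+\xi^2-2\zeta^2-\tfrac12\|b_\perp\|^2+O(\|b\|^3).
\]
Summing over $l$ gives $\Phi(b)=3-\frac32\|b\|^2+O(\|b\|^3)$. Choose $\rho\le1/4$ so that $\Phi(b)\le3-\|b\|^2$ for $\|b\|\le\rho$. Choose $\sigma\in(0,\rho)$ with $\sum_l\Phi(\sigma a_l)\ge9-\rho^2/4$. Set $R=36K/\rho^2$.

We measure (\ref{eq:gain}) in units of $8h^3/(3\pi)$. Let $\Phi_0$ be the limit of the sum of the six terms (\ref{eq:single}) in which $u$ joins a light vector to the anchor of another. The heavy vectors other than anchors have $\|u\|\ge R/3$, so they contribute at most $9K/R+o(1)=\rho^2/4+o(1)$. Suppose that $\max_j\|b_j\|=\rho$. Bounding the maximum by the sum shows that (\ref{eq:gain}) is at most
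\[
9+\Phi_0-\tfrac34\rho^2+o(1).
\]
Now let $\beta^\circ$ be the configuration with $b_l=\sigma a_l$. Seen from $a_l$, the three light estimates and the two other anchors have pairwise nonparallel limiting directions in the plane. For small $h$, their five terms in (\ref{eq:gain}) are therefore supported on disjoint wedges. So at $\beta^\circ$, (\ref{eq:gain}) is at least
\[
9+\Phi_0-\tfrac14\rho^2+o(1).
\]
Fix $h$ small. For $\delta\in(0,h/2)$, let $U$ be the set of configurations whose light estimates have norm at most $\rho$ and whose heavy estimates have error at most $\delta$. By continuity, we can fix $\delta$ and $\kappa>0$ such that $\Lambda\ge\Lambda(\beta^\circ)+\kappa$ at every point of $U$ with $\max_j\|b_j\|=\rho$. At any other point of $\partial U$, some heavy vector is equal to none of the estimates. By compactness, its class then has loss bounded below independently of $p$. Thus, for small $p$, the population loss on $\partial U$ is at least $p(\Lambda(\beta^\circ)+\kappa)$.

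{\em Entering $U$.} Start with all estimates exact, except that source $l$ is estimated by $-Ra_l+\eps f_l$. With $p_*$ the common heavy proportion and $\omega$ as in Section \ref{sec:example}, define $\eps$ by
\[
p_*\,\omega\Big(\frac\eps{R+1}\Big)=p\,\frac{1-\sigma}{R+\sigma}.
\]
Then $\eps\le C_Kp^{1/3}\Delta$. Only samples from the sources can be mislabeled. No source is the midpoint of two other true vectors, so ties have probability zero for small $\eps$.

No sample of source $l$ goes to $a_m$ with $m\ne l$, because the corresponding shield has half the residual. No true vector other than $a_l$ and $-Ra_l$ lies on the line $\R a_l$. So, for small $\eps$, the samples of source $l$ that go to $a_l$ form exactly the wedge $(R+1)|x^\top a_l|<\eps|x^\top f_l|$. By (\ref{eq:wedge}), with $\omega=\omega(\eps/(R+1))$, the new light estimate is
\[
\frac{p-Rp_*\omega}{p+p_*\omega}\,a_l=\sigma a_l .
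\]
All mislabeled samples lie in wedges of angle $O(\eps)$. By (\ref{eq:wedge}) and the argument for (\ref{eq:step}), each heavy estimate has error $O(\eps^2)$ after this step. Hence $\beta^{(1)}$ is in the interior of $U$, with population loss
\[
p(\Lambda(\beta^\circ)+o(1))+O(\eps^4)=p(\Lambda(\beta^\circ)+o(1)).
\]

{\em Staying in $U$.} Fix a small $p$. With probability tending to one as $N\to\infty$, the first sample iterate lies in $U$ and satisfies $\loss(\beta^{(1)})<\min_{\partial U}\loss$. We finish with the usual capture argument for majorization methods. On the segment from any iterate $\beta$ to $\beta^+$, convexity of $Q$ gives $\loss\le Q\le Q(\beta)=\loss(\beta)$. So no later segment meets $\partial U$, and the light estimates keep norm at most $1/4$. Every true vector has norm at least $1$, which proves (b). \qed

\subsection{Proof of Proposition \ref{prop:exact}}

Let $\gamma$ be the minimum of $|x_i^\top(\beta_j^*-\beta_{z_i}^*)|/\|x_i\|$ over all $i$ and all $j\ne z_i$. If $\err<\gamma/2$, then every sample is labeled correctly. By (\ref{eq:cov}), the next iterate is exact. A coordinate of a uniform unit vector in $\R^k$ lies in $[-a,a]$ with probability at most $a\sqrt k$. Hence
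\[
\P(\gamma\le\delta\Delta/N^2)\le NK\sqrt k\,\delta/N^2\le\delta .
\]
By (\ref{eq:conv}), $\err^{(T+t)}\le2^{-t-1}\Delta$, and the claim follows. \qed

\subsection{Supporting Lemmas}

We use three standard facts from \cite{V18}, with $k\le s\le m$.
\begin{enumerate}
\item[(i)] For $a\le1$, the unit sphere of $\R^k$ has an $a$-net of size at most $(1+2/a)^k$ (Corollary 4.2.13).
\item[(ii)] With probability at least $1-2e^{-s}$, $\|\frac1m\sum_ix_ix_i^\top-I\|\le C\sqrt{s/m}$ (Theorem 4.6.1).
\item[(iii)] On a class of sets of VC dimension $O(k)$, with probability at least $1-e^{-s}$, all empirical frequencies are within $C\sqrt{s/m}$ of their probabilities (Theorem 8.3.23 and the bounded differences inequality).
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:wedge}]
We may assume that $\|u\|=1$.

(a) Fix $\tau>0$. For $\|z\|\le1$ and $e=\tau w$ with $\|w\|\le1$,
\[
|x^\top z|\,\one\{|x^\top u|\le|x^\top e|\}\le Y(x;z,w):=\big(|x^\top z|+|x^\top w|-|x^\top u|/\tau\big)_+ .
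\]
The function $Y^2$ is convex in $(z,w)$. If $\mathcal M$ is a $\frac12$-net of the sphere, then the convex hull of $2\mathcal M$ contains the unit ball. So it suffices to bound $\sum_iY(x_i;z,w)^2$ for at most $25^k$ pairs with $\|z\|=\|w\|=2$.

Fix such a pair. Let $\xi\sim\mathcal N(0,I_3)$ be the coordinates of $x$ in a three-dimensional space containing $u,z,w$, with $\xi_1=x^\top u$. If $k<3$, add independent Gaussian coordinates. Then $Y\le4\|\xi\|\one\{|\xi_1|\le4\tau\|\xi\|\}$. The ratio $\xi_1/\|\xi\|$ is uniform on $[-1,1]$ and independent of $\|\xi\|$. Therefore
\[
\E e^{Y^2/64}\le1+4\tau\,\E e^{\|\xi\|^2/4}\le1+12\tau .
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-m\tau}$,
\[
\sup_{\|e\|\le\tau}\|W(u,e)\|\le64(13m\tau+4k).
\]
Apply this with $\tau=2^js/m$ for all $j\ge0$. The failure probabilities sum to at most $2e^{-s}$. For each $e$, the smallest such $\tau\ge\|e\|$ gives (a). This argument does not use $s\le m$.

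(b) Take an $(s/m)$-net of the sphere, of size at most $(3m/s)^k$. Apply (a) at each of its points, with $s$ replaced by $s+k\log(3m/s)\le2s\log(3m/s)$. The total failure probability is at most $2e^{-s}$. Given $u$, let $v$ be a nearest point of the net. If $|x^\top u|\le|x^\top e|$, then $|x^\top v|\le\max_\pm|x^\top(e\pm(u-v))|$. Hence
\[
W(u,e)\preceq W(v,e+u-v)+W(v,e-u+v),
\]
and (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vc}]
Let $D$ be one of the stated sets or its complement. The sets $D$ and $D\cap\{(x^\top z)^2>a\}$ are Boolean combinations of a bounded number of half-spaces. They form a class of VC dimension $O(k)$. By (iii), their frequencies are within $\kappa=C\sqrt{s/m}$ of their probabilities. This bounds the second term in the lemma.

For a unit vector $z$ we have $\P((x^\top z)^2>a)\le15/a^3$. So for any $b>0$,
\begin{align*}
\frac1m\sum_i(x_i^\top z)^2\one_D(x_i)&\ge\int_0^b\big(\P(x\in D,\ (x^\top z)^2>a)-\kappa\big)\,da\\
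&\ge\E[(x^\top z)^2\one_D]-\kappa b-8/b^2 .
\end{align*}
The choice $b=\kappa^{-1/3}$ gives the required lower bound on the matrix. The upper bound follows from (ii) and the lower bound for the complement of $D$.
\end{proof}

\end{document}
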